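\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\nf}{\mathord{\sim}}
\newcommand{\lfp}{\operatorname{lfp}}
\newcommand{\app}{\operatorname{app}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\FF}{\mathcal{F}}

\title{Finding the Minimum Model of a Propositional\\
Logic Program with Few Applications of $T_P$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minimum infinite-valued model $M_P$ of Rondogiannis and Wadge is built by
iterating an operator $T_P$ and resetting the undecided atoms at every stage.
For a propositional program with $n$ atoms this can take quadratically many
applications of $T_P$, whereas $n$ suffice in the absence of negation. We ask
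how many applications are needed by a deterministic procedure that sees the
program only through $T_P$. We show that $2n\log_2(2n+2)$ suffice, if
exponential time is allowed between applications, and that
$\Omega(n\log n/\log\log n)$ are necessary. The saving is due to the truth
domain: if each interpretation may use only $k$ truth values, $3\le k\le n$,
then the optimal number of applications is within a factor $O(\log n)$ of
$n^2/k$. The lower bound in this trade-off follows from a theorem of Parys.
Finally, with only linear work between applications, we obtain $M_P$ in
$O(n^{5/3})$ applications and the well-founded model in $O(n^{3/2})$.
\end{abstract}

\section{Introduction}

The immediate consequence operator plays two roles in logic programming. It
tells us which interpretations are models, and it gives us a way to compute the
intended one. For a program with $n$ atoms and no negation, the computation is
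over after $n$ applications of the operator. With negation, the usual
constructions nest one iteration inside another, and the number of applications
becomes quadratic.

Rondogiannis and Wadge~\cite{RW05} showed that a program with negation has a
minimum model $M_P$, provided that the truth domain is enlarged to an infinite
chain. They introduced the new truth values for a model-theoretic reason, and
their construction of $M_P$ is still a nested iteration. But their operator
$T_P$ can be applied to many interpretations that this construction never
visits. We therefore ask whether the new values are also of computational use:
\emph{how many applications of the infinite-valued $T_P$ does it take to find
$M_P$?}

Throughout the paper, programs are propositional and have $n$ atoms, with no
bound on the number or length of their clauses. Procedures are deterministic
and have access to the program only through $T_P$. We prove the following:
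\begin{itemize}
\item The model $M_P$ can be found with $2n\log_2(2n+2)$ applications, by a
      procedure that takes exponential time between applications. This is
      optimal up to a factor $O(\log\log n)$, because
      $\Omega(n\log n/\log\log n)$ applications are needed even for the
      well-founded model. In particular, negation does cost more than a
      constant factor.

\item Truth values can be traded for applications. If every interpretation
      submitted to $T_P$ takes at most $k$ values, where $3\le k\le n$, then
      the optimal number of applications lies between $\Omega(n^2/(k\log n))$
      and $O(n^2\log n/k)$. We derive this lower bound from~\cite{Par13}.

\item The quadratic bound can also be beaten efficiently. With $O(n)$
      arithmetic operations between applications and $O(n\log n)$ bits of
      memory, $O(n^{5/3})$ applications yield $M_P$ and $O(n^{3/2})$ yield the
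      well-founded model. By the previous item, neither bound is attainable
      with a fixed number of truth values.
\end{itemize}
Section~\ref{problem} states the problem and reviews earlier work, and
Section~\ref{approach} explains our approach informally. Section~\ref{cuts}
determines what one application of $T_P$ reveals. Section~\ref{halving} contains
the near-optimal construction, Section~\ref{lower} the lower bounds, and
Section~\ref{efficient} the efficient constructions. Section~\ref{discussion}
lists what remains open.

\section{The Problem of Nested Iteration}\label{problem}

We first recall the construction of $M_P$ and show where its cost arises. We
then describe the work on which we build.

\subsection{The Problem}

Fix a set $A$ of $n$ atoms. A \emph{program} is a finite set of clauses
$p\leftarrow l_1,\ldots,l_r$, where $p\in A$, $r\ge 0$, and each literal $l_i$
is $q$ or $\nf q$ for some $q\in A$. An \emph{interpretation} maps $A$ to the
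chain
\[
F_0<F_1<\cdots<0<\cdots<T_1<T_0 .
\]
The index of $T_\alpha$ or $F_\alpha$ is its \emph{order}. Orders range over
the countable ordinals, although our constructions use only finite ones.
Negation is given by $\nf F_\alpha=T_{\alpha+1}$,
$\nf T_\alpha=F_{\alpha+1}$ and $\nf 0=0$. The value of a body is the minimum of
the values of its literals, and $T_P(I)(p)$ is the maximum of the values of the
bodies of the clauses for $p$. An empty minimum is $T_0$ and an empty maximum is
$F_0$.

The construction of~\cite{RW05} has one stage for each order. Stage $j$ resets
all undecided atoms to $F_j$, and then applies $T_P$ until the sets of atoms
with values $T_j$ and $F_j$ stop changing.

\begin{example}\label{slow}
Let $n=2m$ and consider the program
\[
a_1\leftarrow \nf a_1,\qquad a_{i+1}\leftarrow a_i,\qquad
b_{i+1}\leftarrow \nf b_i\qquad(1\le i<m).
\]
The value of $b_i$ in $M_P$ has order $i-1$, so there are at least $m$ stages.
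All the $a_i$ have the value $0$. They are reset at every stage, and they leave
the reset value one at a time. The construction therefore applies $T_P$ at least
$n^2/4$ times.
\end{example}

The resets cannot simply be omitted. For the program consisting of
$p\leftarrow p$, $p\leftarrow\nf q$ and the fact $q$, plain iteration from the
constant interpretation $F_0$ gives $p$ the value $T_1$ forever, although
$M_P(p)=F_1$. So we allow any way of choosing the next interpretation.

\begin{definition}
A \emph{scheme} is a deterministic procedure that is given $A$ but not $P$. It
repeatedly chooses an interpretation $I$ and receives $T_P(I)$, and eventually
it produces an output. It is \emph{$k$-valued} if each chosen interpretation
takes at most $k$ distinct values. We write $\app(n)$ for the least worst-case
number of applications made by a scheme that outputs $M_P$ for every program
over $A$, and $\app_k(n)$ for the same quantity for $k$-valued schemes.
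\end{definition}

An application of $T_P$ is one pass over the clauses, and the clauses can be
evaluated independently of each other. Our measure thus counts passes, or rounds
of a distributed evaluation such as that of~\cite{TAF14}.

\subsection{Earlier Work}

The well-founded model~\cite{vGRS91} is usually computed by the alternating
fixpoint~\cite{vG93} or the iterated least fixpoint~\cite{Prz89}. Both are
nested iterations, and so are the extensions of the infinite-valued construction
in~\cite{Lud11,ER15}. With indexed access to the clauses, each inner iteration
can be completed in linear time; see~\cite{LT01} for this and for faster special
cases. We claim no improvement in sequential running time.

The closest result on our measure is due to Parys~\cite{Par13}. He showed that
two nested fixpoints of a monotonic operator on the subsets of an $n$-element
set require $\Omega(n^2/\log n)$ evaluations of that operator. With operators on
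sets, therefore, nested iteration is almost optimal. We are not aware of any
earlier study of the question for the infinite-valued operator.

We borrow several ideas. Approximating nested fixpoints by a contraction is the
method of discounting~\cite{dAHM03}. Chen, Li and Yannakakis~\cite{CLY24}
showed that an approximate fixpoint of a contraction in the maximum norm can be
found with polynomially many evaluations, by repeatedly halving a set of
candidates. Section~\ref{halving} follows their strategy. It uses exact
fixpoints as candidates, which removes the dependence on precision, and it
halves them at a median, as in binary search on graphs~\cite{EKS16}.
Section~\ref{efficient} maintains increasing lower bounds on derivation lengths,
in the manner of Even and Shiloach~\cite{ES81} and of progress
measures~\cite{Jur00}. What we add there is a rule for accelerating those bounds
and a test for stopping before they converge.

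\section{Using the Truth Values as Ranks}\label{approach}

In Example~\ref{slow}, every stage spends $m$ applications rediscovering that
the $a_i$ can all be derived when their negations are assumed. One application
is enough to check this. Put $I(a_i)=F_{m+1-i}$, so that the values list the
atoms in a conjectured order of derivation. Then $T_P(I)(a_i)>I(a_i)$ for every
$i$. This would be impossible if some non-empty set of the $a_i$ depended
positively on itself through all of its clauses, since a member with the
greatest value could not increase.

Here the orders no longer express degrees of falsity. They let one application
of $T_P$ answer a whole chain of two-valued questions. The difficulty is that we
do not know which chain to ask about, and that the order of derivation may
change from stage to stage.

We deal with this in two ways. The first treats all stages at once. We attach to
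each program a real vector that determines $M_P$. There are only
$2^{O(n\log n)}$ such vectors, and two applications of $T_P$ always eliminate
half of those that remain. The second way keeps the stages but never discards
the conjectured ranks. Atoms that are about to become false reveal themselves by
rising steadily in rank, and we examine such atoms separately.

\section{Cuts of Interpretations}\label{cuts}

In this section we relate $T_P$ to an operator on pairs of sets.

\begin{definition}
For $X,Y\subseteq A$, let $\Psi_P(X,Y)$ be the set of heads of those clauses of
$P$ whose positive body atoms lie in $X$ and whose negated body atoms lie in
$Y$. The pair $(X,Y)$ is \emph{disjoint} if $X\cap Y=\emptyset$ and
\emph{covering} if $X\cup Y=A$. A \emph{chain} is a finite sequence of pairs
that is non-decreasing in both components. For $v>F_0$, the \emph{cut} of an
interpretation $I$ at $v$ is the pair
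$(\{q\mid I(q)\ge v\},\{q\mid I(\nf q)\ge v\})$.
\end{definition}

The operator $\Psi_P$ is monotonic in both arguments. If $(X,Y)$ is the cut of
$I$ at $v$, then the definitions give
\begin{equation}\label{cut}
\{p\mid T_P(I)(p)\ge v\}=\Psi_P(X,Y).
\end{equation}

\begin{lemma}\label{chains}
\mbox{}
\begin{enumerate}
\item If $I$ takes $k$ values, then $T_P(I)$ is determined by the values of
      $\Psi_P$ on a chain of at most $2k+1$ pairs that depends only on $I$.
\item If the $r$ pairs of a chain are all disjoint or all covering, then the
      values of $\Psi_P$ on the chain are determined by one application of
      $T_P$, to an interpretation that takes at most $2r+1$ values.
\end{enumerate}
\end{lemma}
\begin{proof}
Each value of $T_P(I)$ is $F_0$, $T_0$ or the value of a literal under $I$. The
first part follows from~(\ref{cut}).

For the second part, let the chain be $(X_1,Y_1),\ldots,(X_r,Y_r)$.
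By~(\ref{cut}) it suffices to make all of its pairs cuts of one interpretation.

\emph{Case 1: the pairs are disjoint.} Put $I(p)=T_i$ if $p$ first appears in
$X_i$, put $I(p)=F_{i-1}$ if $p$ first appears in $Y_i$, and put $I(p)=0$ if
$p$ never appears. The cut at $T_j$ is $(X_j,Y_j)$.

\emph{Case 2: the pairs are covering.} If $p\notin X_1$, put $I(p)=F_{r+1-i}$,
where $i$ is the last index with $p\notin X_i$. If $p\notin Y_1$, put
$I(p)=T_{r-i}$, where $i$ is the last index with $p\notin Y_i$. These two
conditions exclude each other. Put $I(p)=0$ for the remaining atoms. The cut at
$F_{r+2-j}$ is $(X_j,Y_j)$.
\end{proof}

We need the following facts about $M_P$.

\begin{theorem}[{\cite[Sections 6 and 7]{RW05}}]\label{rw}
The model $M_P$ is a fixpoint of $T_P$, and collapsing its true values and its
false values gives the well-founded model. The orders of its non-zero values
form an initial segment of the ordinals, and so are less than $n$.

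Moreover, fix $j\ge0$. Let $I_0$ agree with $M_P$ on the atoms whose value has
order less than $j$, and assign $F_j$ to the others. Let $I_{i+1}=T_P(I_i)$.
Then every $I_i$ assigns each value of order less than $j$ to the same atoms as
$M_P$. Also, $M_P(p)=T_j$ iff $I_i(p)=T_j$ for some $i$, and $M_P(p)=F_j$ iff
$I_i(p)=F_j$ for all $i$.
\end{theorem}

Write $\TT_j=\{p\mid M_P(p)\ge T_j\}$ and $\FF_j=\{p\mid M_P(p)\le F_j\}$, and
let $\TT_{-1}=\FF_{-1}=\emptyset$. The sets $\TT_n=\TT_{n-1}$ and
$\FF_n=\FF_{n-1}$ consist of the true and the false atoms of the well-founded
model. The next lemma restates the construction in the style of the alternating
fixpoint; $\lfp$ denotes the least fixpoint under inclusion.

\begin{lemma}\label{levels}
For every $j\ge0$,
\[
\TT_j=\lfp\Psi_P(\,\cdot\,,\FF_{j-1})
\qquad\mbox{and}\qquad
A\setminus\FF_j=\lfp\Psi_P(\,\cdot\,,A\setminus\TT_{j-1}).
\]
\end{lemma}
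\begin{proof}
We use induction on $j$. Let $v$ be $T_j$ or $F_{j+1}$, and let $(X,Y)$ be the
cut of $M_P$ at $v$. This cut is $(\TT_j,\FF_{j-1})$ in the first case and
$(A\setminus\FF_j,A\setminus\TT_{j-1})$ in the second. We must show that
$X=\lfp\psi$, where $\psi=\Psi_P(\,\cdot\,,Y)$.

By~(\ref{cut}), $X$ is a fixpoint of $\psi$. By Theorem~\ref{rw}, the cut of
$I_i$ at $v$ has the form $(X_i,Y)$, where $X_0=\TT_{j-1}$ and
$X=\bigcup_iX_i$. By~(\ref{cut}), $X_{i+1}=\psi(X_i)$. It therefore suffices to
show that $\TT_{j-1}\subseteq\lfp\psi$. This is trivial for $j=0$. For $j>0$ it
follows from the induction hypothesis, because $\FF_{j-2}\subseteq Y$.
\end{proof}

\section{Construction of $M_P$ by Halving}\label{halving}

We embed the truth values of finite order in the reals by
\[
e(T_j)=2^{-j},\qquad e(F_j)=-2^{-j},\qquad e(0)=0 .
\]
The map $e$ preserves the ordering, and $e(\nf v)=-e(v)/2$. Thus negation is a
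contraction. We make positive literals contract as well, by moving them slightly
towards falsity. Put $\eta=2^{-n}/(8n)$, and let $\|\cdot\|$ be the maximum norm.

\begin{definition}
For $x\in[-1,1]^A$, give the literals the values
\[
x[q]=(1-\eta)x(q)-\eta,\qquad x[\nf q]=-x(q)/2 .
\]
Let $H_P(x)(p)$ be the maximum of $\min_i x[l_i]$ over the clauses
$p\leftarrow l_1,\ldots,l_r$ of $P$. An empty minimum is $1$ and an empty
maximum is $-1$.
\end{definition}

The operator $H_P$ maps the cube $[-1,1]^A$ to itself, and
$\|H_P(x)-H_P(x')\|\le(1-\eta)\|x-x'\|$. It has therefore a unique fixpoint,
which we denote by $y_P$. The next three lemmas show that $y_P$ determines
$M_P$, that there are few possibilities for it, and that $H_P$ can be evaluated
through $T_P$.

\begin{lemma}\label{round}
For every program $P$, $\|y_P-e\circ M_P\|\le 2^{-n-1}$. Consequently, $y_P$
determines $M_P$.
\end{lemma}
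\begin{proof}
Write $y=y_P$, $u=e\circ M_P$ and $d=\|y-u\|$. For every $q$, the number
$y[\nf q]$ is within $d/2$ of $e(M_P(\nf q))$.

We first show that $y(p)\le u(p)+d/2$ for all $p$. Otherwise, choose a
counterexample $p$ with $y(p)$ as large as possible. Since $y(p)>-1$, some
clause for $p$ has $y[l]\ge y(p)$ for all of its literals $l$. Since $u(p)<1$
and $M_P$ is a model, this clause has a literal $l$ with $M_P(l)\le M_P(p)$. If
$l$ were negative, we would have $y[l]\le u(p)+d/2<y(p)$. So $l$ is an atom $q$.
From $(1-\eta)(y(q)+1)\ge y(p)+1>0$ we get $y(q)>y(p)$. As $u(q)\le u(p)$, the
atom $q$ is also a counterexample, contrary to the choice of $p$.

Next we show that $y(p)\ge u(p)-d/2-2n\eta$. Let $v=M_P(p)$. The claim is
trivial for $v=F_0$. Otherwise Lemma~\ref{levels} gives
$p\in\lfp\Psi_P(\,\cdot\,,Y)$, where $Y=\{q\mid M_P(\nf q)\ge v\}$; for $v=0$
use its second equation with $j=n$. We have $y[\nf q]\ge e(v)-d/2$ for $q\in Y$,
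and $y[q]\ge y(q)-2\eta$ for all $q$. By induction on $i$, every atom $q$ in the
$i$-th iterate of $\Psi_P(\,\cdot\,,Y)$ from $\emptyset$ satisfies
$y(q)\ge e(v)-d/2-2i\eta$. The $n$-th iterate contains $p$, which proves the
claim.

Together the two bounds give $d\le d/2+2n\eta$, so $d\le4n\eta=2^{-n-1}$.
Finally, $u$ takes its values among $0$ and $\pm2^{-j}$ with $j<n$, and any two
of these differ by at least $2^{-n+1}$.
\end{proof}

\begin{lemma}\label{few}
As $P$ ranges over the programs over $A$, the vector $y_P$ takes at most
$(2n+2)^n$ values.
\end{lemma}
\begin{proof}
For each $p$, the number $y_P(p)$ is $-1$, or $1$, or $y_P[l]$ for one of the
$2n$ literals $l$. Form a program $P'$ that contains, respectively, no clause
for $p$, the fact $p$, or the single clause $p\leftarrow l$. Then $y_P$ is a
fixpoint of $H_{P'}$, so $y_P=y_{P'}$. There are $(2n+2)^n$ programs of this
form.
\end{proof}

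\begin{lemma}\label{evaluate}
For each $x\in[-1,1]^A$, the vector $H_P(x)$ is determined by two applications
of $T_P$. For $3\le k\le n$, it is also determined by $O(n/k)$ applications to
interpretations with at most $k$ values.
\end{lemma}
\begin{proof}
Let $\Theta$ consist of $1$ and the numbers $x[l]$. For $\theta\in\Theta$ put
$X_\theta=\{q\mid x[q]\ge\theta\}$ and $Y_\theta=\{q\mid x[\nf q]\ge\theta\}$.
These pairs form a chain of length at most $2n+1$. The number $H_P(x)(p)$ is the
largest $\theta\in\Theta$ with $p\in\Psi_P(X_\theta,Y_\theta)$, or $-1$ if there
is none.

The increasing function $(1-\eta)\xi-\eta$ and the decreasing function $-\xi/2$
meet at a common value $\theta_0$. For every $q$, one of $x[q]$ and $x[\nf q]$
is at most $\theta_0$, and one is at least $\theta_0$. Hence
$(X_\theta,Y_\theta)$ is disjoint for $\theta>\theta_0$ and covering for
$\theta\le\theta_0$. Apply Lemma~\ref{chains} to these two parts of the chain.
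For the second statement, first divide each part into pieces of length at most
$\lfloor(k-1)/2\rfloor$, which is at least $k/4$.
\end{proof}

We can now describe the scheme.

\begin{theorem}\label{upper}
We have $\app(n)\le2n\log_2(2n+2)$. For $3\le k\le n$ we have
$\app_k(n)=O(n^2\log n/k)$.
\end{theorem}
\begin{proof}
The scheme keeps a set $C$ of candidates that contains $y_P$. Initially $C$ is
the set of Lemma~\ref{few}. While $|C|\ge2$, it chooses a point
$x\in\mathbb{R}^A$ that minimizes $\sum_{c\in C}\|x-c\|$. We may take $x$ in the
cube, because truncating its coordinates increases none of the distances. The
scheme then evaluates $H_P(x)$. If $H_P(x)=x$, it has found $y_P$. Otherwise it
puts $\sigma(p)=1$ if $H_P(x)(p)>x(p)$, and $\sigma(p)=-1$ if not.

For $c\in C$, the function $\delta\mapsto\|x+\delta\sigma-c\|$ is a maximum of
finitely many affine functions with slopes $\pm1$. Its right derivative at $0$
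is therefore $1$ or $-1$. By the choice of $x$, the sum of these derivatives is
non-negative, so at most half of them equal $-1$. The scheme keeps exactly the
candidates with derivative $-1$.

We check that $y_P$ is kept. Let $p$ be any atom with
$|x(p)-y_P(p)|=\|x-y_P\|$. This number is positive, so
\[
|H_P(x)(p)-y_P(p)|\le(1-\eta)\|x-y_P\|<|x(p)-y_P(p)| .
\]
Hence $\sigma(p)$ is the sign of $y_P(p)-x(p)$. Since this holds at every
coordinate that attains the norm, the derivative for $y_P$ is $-1$.

Thus $y_P$ is known after at most $n\log_2(2n+2)$ evaluations of $H_P$. The
theorem follows from Lemmas~\ref{round} and~\ref{evaluate}.
\end{proof}

The candidates are rational, and $x$ can be found by linear programming. The
scheme therefore runs in time $2^{O(n\log n)}$.

\section{Lower Bounds}\label{lower}

Both of our lower bounds use programs that express two nested fixpoints. Let $B$
be a set of $m=\lfloor n/2\rfloor$ atoms, and let $f(X,Y)$ be a monotonic
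function from pairs of subsets of $B$ to subsets of $B$. Put
$\gamma_f(Y)=\lfp f(\,\cdot\,,Y)$, and let $N_f$ be the greatest fixpoint of
$\gamma_f$. In the notation of the $\mu$-calculus, $N_f=\nu Y.\mu X.f(X,Y)$.

Take a further atom $q'$ for each $q\in B$; if $n$ is odd, one atom stays
unused. The program $P_f$ contains $q'\leftarrow\nf q$ for each $q\in B$.
Whenever $p\in f(X,Y)$, it also contains the clause with head $p$ and body
$X\cup\{\nf q'\mid q\in Y\}$.

\begin{lemma}\label{reduce}
The atoms of $B$ that are not false in the well-founded model of $P_f$ are those
of $N_f$. If $I$ takes $k$ values, then $T_{P_f}(I)$ is determined by the values
of $f$ on a chain of at most $2k+1$ pairs that depends only on $I$.
\end{lemma}
\begin{proof}
Since $f$ is monotonic,
\[
\Psi_{P_f}(X,Y)=f(X\cap B,\{q\in B\mid q'\in Y\})\cup\{q'\mid q\in Y\cap B\}.
\]
The second statement now follows from Lemma~\ref{chains}. By Lemma~\ref{levels},
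$q'\in\TT_j$ iff $q\in\FF_{j-1}$. The same lemma then gives
$B\setminus\FF_0=\gamma_f(B)$ and
$B\setminus\FF_{j+2}=\gamma_f(B\setminus\FF_j)$. These sets converge to the
greatest fixpoint of $\gamma_f$.
\end{proof}

\subsection{Few Truth Values}

\begin{theorem}[Parys~\cite{Par13}]\label{parys}
A deterministic procedure that finds $\nu Y.\mu X.f(X,Y)$ for every monotonic
$f$ on the subsets of an $m$-element set, using only evaluations of $f$, makes
$\Omega(m^2/\log m)$ evaluations in the worst case.
\end{theorem}

By Lemma~\ref{reduce}, each application made by a $k$-valued scheme on $P_f$ can
be simulated by $2k+1$ evaluations of $f$. Together with Theorem~\ref{upper},
this gives the trade-off.

\begin{theorem}\label{tradeoff}
For $3\le k\le n$, we have $\app_k(n)=\Omega(n^2/(k\log n))$ and
$\app_k(n)=O(n^2\log n/k)$, with absolute constants. The lower bound also holds
for $k$-valued schemes that output only the well-founded model.
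\end{theorem}

\subsection{Arbitrarily Many Truth Values}

For unrestricted schemes the above argument gives only $\Omega(n/\log n)$. We
now prove a superlinear bound by means of an adversary.

The adversary works in rounds. In each round one atom, the \emph{victim},
becomes false, and it is hidden in a group of \emph{suspects}. Each query clears
two suspects, and the other suspects are made to depend on those two. Atoms are
reused as suspects about $\log m/\log\log m$ times. A system of labels keeps the
dependencies acyclic, and a graph records pairs of atoms that must not both
become victims.

\begin{theorem}\label{superlinear}
Every scheme that outputs the well-founded model makes
$\Omega(n\log n/\log\log n)$ applications in the worst case. In particular,
$\app(n)=\Omega(n\log n/\log\log n)$.
\end{theorem}
\begin{proof}
By Lemma~\ref{reduce}, it suffices to consider a procedure that finds $N_f$ by
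\emph{queries}, each of which asks for the values of $f$ on a chain. Let $m$ be
large, take logarithms to base $2$, and put
\[
\Delta=\lceil\log m\rceil^2,\qquad L=\Delta^2,\qquad g=4L+2,\qquad
h=\Big\lfloor\frac{\log m}{2\log(L+1)}\Big\rfloor .
\]
There will be $h$ epochs. Each epoch has $\lfloor m/(2g)\rfloor$ rounds, and
each round has $L$ queries. Let $R$ be the total number of rounds and $Q=RL$ the
total number of queries. Then $Q=\Theta(m\log m/\log\log m)$ and $Q\le m\log m$.
We show that $Q$ queries do not suffice. By adding dummy queries, we may assume
that exactly $Q$ are made.

\medskip\noindent
\emph{The adversary's record.} Round $i$ will have a victim $d_i$; write
$D_i=\{d_1,\ldots,d_i\}$. The adversary keeps a graph on $B$, initially without
edges, and a label for each atom, initially the empty string. An atom is
\emph{spoiled} if it is a victim, is adjacent to a victim, or has degree at
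least $\Delta$.

At the start of round $i$, the adversary chooses a \emph{group} of $g$ unspoiled
atoms that have the same label and have not belonged to a group in the current
epoch. These are the initial suspects. On a query
$(X_1,Y_1),\ldots,(X_r,Y_r)$ it takes two steps. In both, an atom that never
enters a sequence of sets is regarded as entering it last, and ties are broken
arbitrarily.
\begin{enumerate}
\item Let $W$ consist of the two suspects that enter $X_1,\ldots,X_r$ last.
      They are the \emph{witnesses} of the query, and they cease to be
      suspects. Add the edge $W$, and record a \emph{constraint} $(p,W)$ for
      each remaining suspect $p$.
\item Among the atoms outside $D_{i-1}$, let $b_1$ enter $Y_1,\ldots,Y_r$ last
      and $b_2$ next to last. Add the edge $\{b_1,b_2\}$, and record
      $D_{i-1}\cup\{b_1,b_2\}$ as a \emph{blocking set}.
\end{enumerate}
The $L$ queries of a round name at most $4L$ atoms as witnesses or as $b_1,b_2$.
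At least two members of the group are therefore not named. At the end of the
round, either of them may be chosen as $d_i$.

At the end of an epoch, every label is extended by one digit. The digit is $j$
for a witness of the $j$-th query of a round in this epoch, and $L+1$ for every
other atom.

\medskip\noindent
\emph{Groups can always be chosen.} A victim was unspoiled at the start of its
round, and it receives no edge in that round or later. Hence no two victims are
adjacent, and each has degree less than $\Delta$. There are at most $2Q$ edges,
so the number of spoiled atoms never exceeds
\[
R\Delta+4Q/\Delta=5Q/\Delta\le 5m/\log m\le m/4 .
\]
The groups of one epoch use at most $m/2$ atoms, so at least $m/4$ unspoiled and
unused atoms remain. There are at most $(L+1)^h\le\sqrt m$ labels. Some label is
thus shared by at least $\sqrt m/4\ge g$ of these atoms.

\medskip\noindent
\emph{The function defined by a complete record.} For $1\le j\le R$, let
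$f_j(X)$ consist of the atoms of $X$, together with every $p\notin D_j$ such
that $X\cap W\ne\emptyset$ for all constraints $(p,W)$ recorded in rounds
$1,\ldots,j$. Put $f_{R+1}=f_R$. For $Y\subseteq B$, let $a(Y)$ be the largest
$a\le R$ with $D_a\cap Y=\emptyset$. Define
\[
f(X,Y)=
\begin{cases}
\emptyset & \mbox{if $B\setminus Y$ contains a blocking set,}\\
f_{a(Y)+1}(X) & \mbox{otherwise.}
\end{cases}
\]
Each $f_j$ is monotonic and $f_{j+1}(X)\subseteq f_j(X)$. Hence $f$ is monotonic
in both arguments.

We claim that $\lfp f_j=B\setminus D_j$. No atom of $D_j$ enters the iteration
of $f_j$ from $\emptyset$. In any constraint $(p,W)$, both members of $W$ have
lexicographically smaller final labels than $p$. Also, $W$ is an edge, so one of
them is not a victim. By induction on the final label, every atom outside $D_j$
enters the iteration.

Every blocking set contains an edge, so none is contained in $D_R$. It follows
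that $\gamma_f(B\setminus D_a)=B\setminus D_{a+1}$ for $0\le a<R$, and that
$B\setminus D_R$ is a fixpoint of $\gamma_f$. Therefore $N_f=B\setminus D_R$.

\medskip\noindent
\emph{The adversary can answer.} Let $(X,Y)$ be a pair in a query of round $i$,
and put $E=B\setminus Y$. We show that, once the two steps for this query have
been taken, $f(X,Y)$ does not depend on how the record is completed. By the
choice of $b_1$ and $b_2$, one of the following cases applies.

\emph{Case 1: $D_{i-1}\not\subseteq E$.} Every later blocking set contains
$D_{i-1}$, so it is not contained in $E$. The number $a(Y)$ is known and is at
most $i-2$. The function $f_{a(Y)+1}$ is therefore known as well.

\emph{Case 2: $D_{i-1}\cup\{b_1,b_2\}\subseteq E$.} Then $f(X,Y)=\emptyset$.

\emph{Case 3: $D_{i-1}\subseteq E\subseteq D_{i-1}\cup\{b_1\}$.} Later blocking
sets have at least $i+1$ elements, so they are not contained in $E$. Since
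$d_i\ne b_1$, we have $a(Y)=i-1$. It remains to see that $f_i(X)$ is known. The
choice of $d_i$ and the later constraints of round $i$ affect only whether a
remaining suspect $p$ belongs to this set. If $p\in X$, it does. If $p\notin X$,
then $X$ contains neither witness of the present query, so $p\notin f_i(X)$.

\medskip
The adversary answers each query with the values so determined. After the last
query there are two choices for $d_R$. They give two monotonic functions $f$
that agree with all the answers but have different sets $N_f$. The procedure is
wrong on one of them.
\end{proof}

\section{Two Efficient Constructions}\label{efficient}

We now give schemes that do little work between applications. In
Lemma~\ref{levels} the sets $\TT_j$ are cheap to compute, because each iteration
can start where the previous one ended. The expensive sets are the
$A\setminus\FF_j$, which are least fixpoints that shrink as $j$ grows. For these
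we keep lower bounds on the lengths of derivations. Below, $K$ stands for a set
of atoms already known to be true.

\begin{definition}
A \emph{ranking} is a function $x:A\to\{1,\ldots,n+1\}$. Rankings are compared
pointwise. For $K\subseteq A$, let $\rho_K(p)$ be the least $i\le n$ such that
$p$ belongs to the $i$-th iterate of $\Psi_P(\,\cdot\,,A\setminus K)$ from
$\emptyset$. Let $G_K(x)(p)$ be the least $i\in\{1,\ldots,n\}$ such that
\[
p\in\Psi_P(K\cup\{q\mid x(q)<i\},\,A\setminus K).
\]
In both cases the value is $n+1$ if there is no such $i$. A set
$S\subseteq A\setminus K$ is \emph{$K$-unfounded} if it is disjoint from
$\Psi_P(A\setminus S,A\setminus K)$.
\end{definition}

The pairs in the definition of $G_K(x)$ form a covering chain, so $G_K(x)$ costs
one application of $T_P$. The operator $G_K$ is monotonic, and
$G_K(\rho_K)\le\rho_K$. If $K\subseteq K'$, then $\rho_K\le\rho_{K'}$. Finally,
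if $S$ is $K$-unfounded and $p\in S$, then
\begin{equation}\label{rise}
G_K(x)(p)\ge\min\{n+1,\ 1+\min_{q\in S}x(q)\},
\end{equation}
because $K\cup\{q\mid x(q)<i\}$ avoids $S$ whenever $i\le\min_{q\in S}x(q)$.

Our schemes change a ranking in two ways.

\begin{definition}
To \emph{raise} $x$ is to replace it by $\max(x,G_K(x))$. To \emph{lift} a set
$Z\subseteq A$, compute rankings $z_0,\ldots,z_{|Z|}$ that agree with $x$
outside $Z$ and satisfy
\[
z_0(p)=n+1,\qquad z_{i+1}(p)=G_K(z_i)(p)\qquad(p\in Z),
\]
and then replace $x$ by $\max(x,z_{|Z|})$.
\end{definition}

A raise costs one application, and a lift costs $|Z|$.

\begin{lemma}\label{lift}
Raising and lifting preserve the inequality $x\le\rho_K$. Suppose that $S$ is
$K$-unfounded and that, just after $Z$ is lifted, some atom of $S$ has rank at
most $n$. Then no atom of least rank in $S$ belongs to $Z$.
\end{lemma}
\begin{proof}
Assume $x\le\rho_K$. Then $G_K(x)\le G_K(\rho_K)\le\rho_K$, which deals with
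raising. For lifting, list $Z$ as $p_1,p_2,\ldots$ in non-decreasing order of
$\rho_K$. We show by induction on $i$ that $z_i(p_j)\le\rho_K(p_j)$ for all
$j\le i$. Let $j\le i+1$ and $r=\rho_K(p_j)$; we may assume $r\le n$. An atom
$q$ with $\rho_K(q)<r$ either lies outside $Z$ or is one of $p_1,\ldots,p_i$.
In both cases $z_i(q)<r$. Hence $z_{i+1}(p_j)=G_K(z_i)(p_j)\le r$.

For the second statement, let $\mu$ be the least rank in $S\setminus Z$, or
$n+1$ if this set is empty. The lift does not change $\mu$. By~(\ref{rise}) and
induction on $i$, every $z_i$ is at least $\min\{n+1,\mu+1\}$ on $S\cap Z$. So
after the lift, an atom of $S\cap Z$ has rank $n+1$ or has a greater rank than
some atom of $S\setminus Z$.
\end{proof}

Lifting all of $A$ would cost as much as a reset. We lift only those atoms that
have risen enough to pay for it.

\begin{definition}
Fix an integer $t\ge1$. Initially every atom has rank $1$ and \emph{credit} $0$.
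Whenever its rank increases, its credit increases by the same amount. A
\emph{phase} consists of the following steps:
\begin{enumerate}
\item Raise $x$ a total of $t$ times.
\item Let $Z$ be the set of atoms with credit at least $t$, and subtract $t$
      from the credit of each of them.
\item Lift $Z$.
\end{enumerate}
\end{definition}

Ranks and credits are never reset. The sum of the ranks increases by at most
$n^2$ in an entire run. Hence \emph{all the lifts together cost at most $n^2/t$
applications}. The next lemma shows that an unfounded set must bring a new
member into play in each phase that it survives.

\begin{lemma}\label{phases}
Consider $s\ge1$ consecutive phases, and suppose that $S$ is $K$-unfounded for
the set $K$ used in each of them. If some atom of $S$ has rank at most $n$ at
the end, then:
\begin{enumerate}
\item more than $s$ atoms of $S$ had rank at most $n$ at the beginning;
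\item the sum of the ranks has increased by at least $ts(s+1)/2$ during these
      phases.
\end{enumerate}
\end{lemma}
\begin{proof}
The least rank in $S$ is at most $n$ throughout. By~(\ref{rise}), it increases
with every raise. Let $q_j$ be an atom of least rank in $S$ at the start of
phase $j$, and let $q_{s+1}$ be one at the end of phase $s$.

Let $j\le i\le s$. Between the start of phase $j$ and step 2 of phase $i$, the
least rank in $S$ increases by at least $(i-j+1)t$. The rank of $q_j$ started at
this minimum, so it also increases by at least $(i-j+1)t$. Meanwhile $q_j$ pays
at most $(i-j)t$. It therefore has credit at least $t$, and is lifted in phase
$i$.

Thus phase $i$ lifts all of $q_1,\ldots,q_i$. By Lemma~\ref{lift}, $q_{i+1}$
differs from each of them. So $q_1,\ldots,q_{s+1}$ are distinct, which proves
the first statement. Their ranks increase in total by at least
$\sum_{j=1}^s(s-j+1)t$, which proves the second.
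\end{proof}

The first statement bounds the number of phases needed to find all the false
atoms. The second lets us recognize that a stage is complete: if the ranks have
risen too little, no unfounded set can have survived.

\begin{theorem}\label{fast}
There is a scheme that outputs the well-founded model after $O(n^{3/2})$
applications, and a scheme that outputs $M_P$ after $O(n^{5/3})$ applications.
Both use $O(n\log n)$ bits of memory, and $O(n)$ operations on
$O(\log n)$-bit integers between consecutive applications.
\end{theorem}
\begin{proof}
In both schemes the set $K$ only grows. By Lemma~\ref{lift}, we therefore always
have $x\le\rho_K$.

\medskip\noindent
\emph{The well-founded model.} Take $t=\lceil\sqrt n\,\rceil$, and let $D$
denote the current set of atoms of rank $n+1$. The scheme runs $n$ phases.
Before each phase, and once more at the end, it updates $K$ to
$\lfp\Psi_P(\,\cdot\,,D)$. Since $D$ only grows, this can be done by iterating
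from the previous value of $K$, initially $\emptyset$. The output declares $K$
true and $D$ false.

We always have $K\subseteq\TT_n$ and $D\subseteq\FF_n$. Indeed, by
Lemma~\ref{levels}, $D\subseteq\FF_n$ implies that the updated $K$ lies in
$\TT_n$. In turn, $K\subseteq\TT_n$ implies $x\le\rho_{\TT_n}$, and hence
$D\subseteq\FF_n$. In particular, the updates of $K$ evaluate $\Psi_P$ only on
disjoint pairs. Each evaluation enlarges $K$ or ends an update, so together they
cost at most $2n+1$ applications.

We show by induction on $j\ge-1$ that $D\supseteq\FF_j$ after $|\FF_j|$ phases.
Suppose that $D\supseteq\FF_{j-1}$ after $|\FF_{j-1}|$ phases. By
Lemma~\ref{levels}, all later phases use a set $K$ with
$\TT_j\subseteq K\subseteq\TT_n$, and $\FF_j$ is $K$-unfounded for every such
$K$. At most $|\FF_j|-|\FF_{j-1}|$ atoms of $\FF_j$ still have rank at most $n$.
By Lemma~\ref{phases}(1), none remains after that many further phases.

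Thus $D=\FF_n$ after $n$ phases, and the last update gives $K=\TT_n$. The number
of applications is at most $2n+1+nt+n^2/t=O(n^{3/2})$.

\medskip\noindent
\emph{The model $M_P$.} Take $t=\lceil n^{1/3}\rceil$. For $j=0,\ldots,n-1$, the
scheme computes $\TT_j$ and $\FF_j$; these sets determine $M_P$. It obtains
$\TT_j$ by iterating $\Psi_P(\,\cdot\,,\FF_{j-1})$ from $\TT_{j-1}$. All the
pairs involved are disjoint, and the total cost over all stages is at most $2n$.

To obtain $\FF_j$, it runs phases with $K=\TT_{j-1}$. It stops at the first
$s\ge1$ such that the first $s$ phases of this stage have increased the sum of
the ranks by less than $ts(s+1)/2$. Call this number $s_j$. The set $\FF_j$ is
$K$-unfounded by Lemma~\ref{levels}, so all of its atoms now have rank $n+1$ by
Lemma~\ref{phases}(2). Every other atom $p$ has $x(p)\le\rho_K(p)\le n$. Hence
$\FF_j$ is exactly the set of atoms of rank $n+1$.

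Stage $j$ did not stop after $s_j-1$ phases, so it increased the sum of the
ranks by at least $t(s_j-1)^2/2$. Consequently
$\sum_j(s_j-1)^2\le2n^2/t$, and the Cauchy--Schwarz inequality gives
$\sum_js_j\le n+\sqrt{2n^3/t}$. The number of applications is at most
\[
2n+t\sum_js_j+n^2/t\ \le\ 2n+nt+\sqrt{2n^3t}+n^2/t\ =\ O(n^{5/3}).
\]

Finally, each scheme stores a constant number of $O(\log n)$-bit integers per
atom. The interpretations of Lemma~\ref{chains} can be written down, and the
answers decoded, with a constant number of operations per atom.
\end{proof}

\section{Discussion}\label{discussion}

The truth values of~\cite{RW05} were introduced so that a program would have a
minimum model. Theorem~\ref{tradeoff} gives a second reason for them. Up to
logarithmic factors, each doubling of the number of values halves the number of
applications needed, until there are as many values as atoms. This is so even if
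we want only the three-valued well-founded model. Nor is the gain confined to
the black-box setting: by Theorem~\ref{fast}, that model can be computed in
$O(n^{3/2})$ passes over the clauses, read in any order, with $O(n\log n)$ bits
of memory.

The results also bear on fixpoints in general. By Lemma~\ref{reduce} and
Theorem~\ref{upper}, the set $\nu Y.\mu X.f(X,Y)$ can be found in $O(m\log m)$
rounds, each consisting of $O(m)$ simultaneous evaluations of $f$. The nearly
quadratic number of evaluations required by Theorem~\ref{parys} therefore need
not be made one after another.

We leave three questions open. The first is to close the gap of $\log\log n$
between Theorems~\ref{upper} and~\ref{superlinear}. The second is whether a
scheme that runs in polynomial time can make a near-linear number of
applications; we do not know that either exponent in Theorem~\ref{fast} is
optimal. The third is whether randomization helps, since the adversary of
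Theorem~\ref{superlinear} relies on the scheme being deterministic.

\end{document}
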